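\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Assumption}
\newtheorem{applemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\FYhat}{\widehat F_Y}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} \textit{Proof.} }
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{center}
{\large\textsc{Distribution-free estimation of distribution functions\\ and their jumps under measurement error}}\\[.15in]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
In the additive measurement-error model $X=Y+Z$, we ask what can be guaranteed when nothing is assumed about the latent distribution $F_Y$. Our main result is a Dvoretzky--Kiefer--Wolfowitz inequality. If the characteristic function of $Z$ has modulus at least $c>0$, then $F_Y$ can be estimated in supremum norm at rate $n^{-1/2}$, with a constant that is polynomial in $1/c$ and depends on nothing else. This remains true when the error distribution is known only through a sample. The condition is necessary if the guarantee is to survive small perturbations of the error. We also characterize the errors under which the Glivenko--Cantelli theorem holds, and those under which it holds uniformly and stably. Finally, one-sided errors that vanish with probability at least $q>0$ permit uniform estimation with no Fourier condition. For these errors the minimax rate for jumps is $n^{-1/2}$ if $q>1/2$ and $1/\log n$ if $q<1/2$. The main tool is a version of Wiener's lemma, valid for all distributions, in which quadratic variation replaces total variation.\\

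\noindent\textbf{Keywords and phrases.} Deconvolution; distribution-free inference; Glivenko--Cantelli theorem; jump estimation; Wiener's lemma.\\

\noindent\textbf{MSC 2020}: Primary 62G05, 60E10; secondary 62G15, 42A85.

\section{Introduction}

Let $X=Y+Z$, where the latent variable $Y$ and the error $Z$ are independent, and suppose that a random sample from $X$ is observed. When $Z=0$, the empirical distribution function estimates $F_Y$, its interval probabilities and its jumps $p_x:=F_Y(x)-F_Y(x-)$ with no assumption at all. It converges uniformly by the Glivenko--Cantelli theorem. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, its error is of order $n^{-1/2}$ with the same constant for all $F_Y$. We study the error distributions under which these guarantees survive.

Deconvolution theory usually restricts $F_Y$. The rates in Hall and Lahiri (2008), Dattner et al.\ (2011) and Scricciolo (2026), and the uniform central limit theorem of S\"ohl and Trabs (2012), rest on smoothness conditions. Gugushvili et al.\ (2011) allow one atom together with a smooth density. Hesse (1995) and Lepski and Willer (2019) estimate densities when a fraction of the data is recorded without error. Mynbaev, Martins-Filho and Brown (2026) dropped such restrictions and proved consistency at each prespecified point for an arbitrary $F_Y$. Their error bounds involve the unknown local oscillation of $F_Y$, so they give no sample size that suffices for all latent distributions. They list confidence bands and unknown error distributions among the open problems. Kaiser (2025) gives series representations of $F_Y$ that also avoid smoothness.

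One case is easy. If $F_Z$ has a convolution inverse that is a finite measure, as it does when $P(Z=0)>1/2$, the DKW inequality transfers from $X$ to $Y$. The natural condition, however, is that the characteristic function satisfy $|\Phi_Z|\ge c>0$, and here the classical theory breaks down. Wiener and Pitt (1938) showed that a measure whose transform is bounded away from zero is invertible if it has no singular continuous part, but not in general. Even for measures of norm one on the integers, the total variation of the inverse has no bound in terms of $c$ when $c$ is small (Nikolski, 1999).

We show that both obstacles disappear when total variation is replaced by quadratic variation. For every distribution with $|\Phi_Z|\ge c$, the inverse has a bounded distribution function, with quadratic variation norm at most $Cc^{-3}\log(e/c)$ (Theorem \ref{thm:wiener}). This yields a DKW inequality and confidence bands for all latent distributions, and simultaneous estimation of all jumps without knowledge of their locations. The rate $n^{-1/2}$ is retained when $F_Z$ is estimated (Theorem \ref{thm:dkw}). The condition on $\Phi_Z$ is sharp in the sense of Theorem \ref{thm:nec}, and a power of $1/c$ is unavoidable (Theorem \ref{thm:lower}). Theorems \ref{thm:gc} and \ref{thm:ugc} give necessary and sufficient conditions for the weaker Glivenko--Cantelli properties. Theorem \ref{thm:stab} and Corollary \ref{cor:one} treat one-sided errors.

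Several ingredients are borrowed. We represent a convolution polynomial as an average over random samples, in the manner of Maurey's empirical method and of the randomized product formulas of Campbell (2019). We combine this with the classical bound on integer weights of threshold functions (Muroga et al., 1961; see also Frank and Tardos, 1987). Estimates in the uniform metric that hold for all convolution powers go back to work surveyed by Arak and Zaitsev (1988). Our empirical-process arguments for functions of finite $p$-variation follow Dudley (1992) and Gin\'e and Nickl (2009). The lower bound for one-sided errors uses polynomials with a zero of high order, as in Borwein et al.\ (1999).

Section \ref{sec:motiv} develops the inversion theorem, Section \ref{sec:main} states the statistical results, and Section \ref{sec:concl} describes what remains open. Proofs are in Appendix \ref{app}.

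\medskip
\noindent\textbf{Notation.}
We identify a finite complex measure $\mu$ with the function $\mu(x):=\mu((-\infty,x])$. Thus $\|\mu\|_\infty=\sup_x|\mu(x)|$, while $\|\mu\|_{TV}$ is the total variation and $\mu\{x\}$ is the mass at $x$. We write $(\F\mu)(t)=\int e^{itx}d\mu(x)$, $\star$ for convolution, $\delta_a$ for the unit mass at $a$, and $\chi_S$ for the indicator of $S$. For $g:\R\to\mathbb C$,
\[
V_2(g):=\sup_{x_0<\dots<x_s}\Big(\sum_{l=1}^s|g(x_l)-g(x_{l-1})|^2\Big)^{1/2},
\qquad
\langle g\rangle:=\sup_{T>0}\frac1{2T}\int_{-T}^T|g(t)|\,dt .
\]
Note that $V_2(g\star\mu)\le V_2(g)\|\mu\|_{TV}$, and that $\|g\|_\infty\le V_2(g)$ if $g(-\infty)=0$. The discrete part of $F_Z$ is $F_Z^d$. The empirical distribution function of $X_1,\dots,X_n$ is $F_n$. The letter $C$ denotes absolute constants, and $C_q$ constants that depend only on $q$.

\section{Motivation for the new estimators}\label{sec:motiv}

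For bounded $K$, the estimator $n^{-1}\sum_jK(x-X_j)$ is unbiased for every $F_Y$ if and only if
\begin{equation}\label{eq:fund}
K\star F_Z=\chi_{[0,\infty)} .
\end{equation}
Formally, the derivative of $K$ has Fourier transform $1/\Phi_Z$. The usual bound on such a kernel is $\int|t\Phi_Z(t)|^{-1}dt$ over the frequencies retained. Each dyadic band of frequencies contributes at least a constant to this integral, and an arbitrary $F_Y$ requires all of the bands.

Our starting point is that a measure generated by $N$ points has structure at only $O(N\log N)$ dyadic scales, wherever the points lie. For $a\in\R^N$ and complex coefficients $\alpha_k$, let
\begin{equation}\label{eq:Pi}
Q(\theta)=\sum_{k\in\{-1,0,1\}^N}\alpha_ke^{ik\cdot\theta},
\qquad
\Pi_a=\sum_{k\in\{-1,0,1\}^N}\alpha_k\delta_{k\cdot a},
\qquad \ell_N=N\log(2N).
\end{equation}
Then $(\F\Pi_a)(t)=Q(ta)$.

\begin{lemma}\label{lem:scales}
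For every $a\in\R^N$ and every finite measure $\mu$,
\begin{enumerate}
\item[(a)] $V_2(\Pi_a)\le C\ell_N\sup|Q|$;
\item[(b)] $\|\Pi_a\star\mu\|_\infty\le C\ell_N\sup|Q|\,\langle\F\mu\rangle+C\|\mu\|_{TV}\langle\F\Pi_a\rangle$.
\end{enumerate}
\end{lemma}

Drawing the coordinates of $a$ at random from a distribution $F$ transfers these bounds to functions of $F$. For a smooth compactly supported $\Psi:\mathbb C\to\mathbb C$, write
\[
\Psi(z)=\int_{\mathbb C}\psi(\zeta)e^{i\re(\bar\zeta z)}d\zeta,
\qquad
A_k(\Psi):=\int_{\mathbb C}|\psi(\zeta)|(1+|\zeta|)^k\log(e+|\zeta|)\,d\zeta<\infty,
\]
where $d\zeta$ is area measure.

\begin{theorem}\label{thm:wiener}
Let $F$ be any distribution function and let $\Phi=\F F$. There is a unique bounded right-continuous function $\Psi[F]$ that vanishes at $-\infty$ and whose distributional derivative has Fourier transform $\Psi(\Phi)$. For every distribution function $G$, the derivative of $\Psi[F]\star G$ has transform $\Psi(\Phi)\,\F G$. Furthermore:
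\begin{enumerate}
\item[(a)] $V_2(\Psi[F])\le CA_2(\Psi)$;
\item[(b)] if $G_m$ is the empirical distribution function of $m$ independent draws from $F$, then
\[
E\|\Psi[G_m]-\Psi[F]\|_\infty\le CA_4(\Psi)\,m^{-1/2}.
\]
\end{enumerate}
\end{theorem}

Fix a smooth $\varphi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\varphi(2^ju)=1$ for $u>0$. For $c\in(0,1]$ define
\[
\Psi_c(z):=\sum_{l=0}^{\lceil\log_2(1/c)\rceil}\frac{\varphi(2^l|z|)}{z}.
\]
Then $\Psi_c(z)=1/z$ for $c\le|z|\le1$. The $l$th summand is $2^l\Psi_1(2^lz)$, so by scaling
\begin{equation}\label{eq:Ak}
A_k(\Psi_c)\le Cc^{-k-1}\log(e/c),\qquad k=2,4 .
\end{equation}
As in Neumann (1997), the cutoff acts on the values of the characteristic function. No frequency is discarded merely for being large.

\section{Distribution-free deconvolution}\label{sec:main}

Throughout, $\sup_{F_Y}$ runs over all distribution functions on $\R$.

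\subsection{Estimation of $F_Y$ and $p_x$ at the parametric rate}\label{sec:root}

\begin{condition}\label{A1}
(Nondegeneracy) $|\Phi_Z(t)|\ge c>0$ for all $t\in\R$.
\end{condition}

For example, Assumption \ref{A1} holds with $c=q$ if $F_Z=q\delta_0+(1-q)G$ and $\re\F G\ge0$. Here $G$ may be any mixture of centered normal, Laplace and Cauchy distributions and of exponential distributions. The fraction $q$ of error-free observations may be small, and they are not labeled. The assumption also holds for all compound Poisson errors.

Define
\[
K:=\Psi_c[F_Z],\qquad
\FYhat(x):=\frac1n\sum_{j=1}^nK(x-X_j),\qquad
\hat p_x:=\FYhat(x)-\FYhat(x-).
\]
If $F_Z$ is unknown and $G_m$ is the empirical distribution function of $m$ independent errors, define $\widetilde F_Y:=\Psi_c[G_m]\star F_n$. Both estimators are real valued because $\Psi_c(\bar z)=\overline{\Psi_c(z)}$.

\begin{theorem}\label{thm:dkw}
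Suppose Assumption \ref{A1} holds. Then $K$ satisfies \eqref{eq:fund} and $\kappa:=V_2(K)\le Cc^{-3}\log(e/c)$. For every $F_Y$ and all $n,m\ge1$ the following hold.
\begin{enumerate}
\item[(a)] $\FYhat(x)$ is unbiased at every $x$, and there is an absolute constant $C_0$ such that
\[
P\Big(\sqrt n\,\|\FYhat-F_Y\|_\infty>\kappa(C_0+u)\Big)\le e^{-2u^2},\qquad u\ge0 .
\]
The process $\sqrt n(\FYhat-F_Y)$ converges weakly in $\ell^\infty(\R)$ to a Gaussian process.
\item[(b)] $\displaystyle E\sum_{x\in\R}(\hat p_x-p_x)^2\le\frac1{c^2n}$.
\item[(c)] $\displaystyle E\|\widetilde F_Y-F_Y\|_\infty\le C\log(e/c)\Big(\frac1{c^3\sqrt n}+\frac1{c^5\sqrt m}\Big)$.
\end{enumerate}
\end{theorem}

Part (a) gives a finite-sample confidence band for $F_Y$. With twice the width, it covers all interval probabilities simultaneously, whether or not the endpoints are continuity points.

\begin{remark}[Repeated measurements]
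Suppose each unit is measured twice, $X=Y+Z$ and $X'=Y+Z'$, with independent, identically distributed symmetric errors that satisfy Assumption \ref{A1}. Choose $\Psi$ equal to $z^{-1/2}$ on $[c^2,1]$. Then $\Psi[F_{X-X'}]=K$. By Theorem \ref{thm:wiener}(b), substituting the empirical distribution of the differences retains the rate $n^{-1/2}$, with a constant that depends only on $c$.
\end{remark}

An exactly known error may admit a bounded solution of \eqref{eq:fund} without satisfying Assumption \ref{A1}. For a fair Bernoulli error, $K=2\sum_{k\ge0}\chi_{[2k,2k+1)}$ is one. The next theorem shows that all such cases are unstable.

\begin{theorem}\label{thm:nec}
For any $F_Z$ the following statements are equivalent:
\begin{enumerate}
\item $\inf_t|\Phi_Z(t)|>0$;
\item $\sqrt n\,\inf_{\hat F}\sup_{F_Y}E\|\hat F-F_Y\|_\infty$ is bounded over $n$ and over all error distributions in some total variation neighborhood of $F_Z$;
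\item for every error distribution in some total variation neighborhood of $F_Z$, the map $F_Y\mapsto F_X$ is one-to-one.
\end{enumerate}
\end{theorem}

One might expect the error to inflate the risk by a factor $1/c$. This is correct for jumps, but false for distribution functions.

\begin{theorem}\label{thm:lower}
Let $0<c\le1/2$ and let $F_Z$ range over the distributions satisfying Assumption \ref{A1}. For all $n$,
\begin{align*}
\sup_{F_Z}\inf_{\hat p}\sup_{F_Y}E|\hat p-p_0|&\ge C^{-1}\min\{1,c^{-1}n^{-1/2}\},\\
\sup_{F_Z}\inf_{\hat F}\sup_{F_Y}E\|\hat F-F_Y\|_\infty&\ge C^{-1}\min\{1,c^{-2}n^{-1/2}\}.
\end{align*}
\end{theorem}

\subsection{Consistent estimation of $F_Y$ in supremum norm}\label{sec:gc}

\begin{condition}\label{A2}
(Identifiability) $\Phi_Z$ does not vanish identically on any interval.
\end{condition}

It is classical that Assumption \ref{A2} is equivalent to identifiability of $F_Y$. Convergence in supremum norm requires more, since the locations of the jumps must be recovered exactly. Let $Z_0,Z_1,\dots$ be independent copies of $Z$.

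\begin{theorem}\label{thm:gc}
For any known $F_Z$ the following statements are equivalent:
\begin{enumerate}
\item there are estimators with $\|\hat F_n-F_Y\|_\infty\to0$ almost surely for every $F_Y$;
\item there are estimators with $\|\hat F_n-F_Y\|_\infty\to0$ in probability for every $F_Y$;
\item Assumption \ref{A2} holds and, for some $k\ge1$ and some measurable $g$,
\begin{equation}\label{eq:rec}
P\big(g(Z_1-Z_0,\dots,Z_k-Z_0)=Z_0\big)>0 .
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:rec} holds if $Z$ has an atom. It fails if $Z$ has a density, because a graph has Lebesgue measure zero. It also holds for a continuous distribution carried by a rationally independent compact set, since $Z_1-Z_0$ then determines $Z_0$ almost surely.

\begin{theorem}\label{thm:ugc}
For any known $F_Z$ the following statements are equivalent:
\begin{enumerate}
\item Assumption \ref{A2} holds, and $\lambda\star F_Z^d\ne0$ for every nonzero finite discrete signed measure $\lambda$;
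\item for each $\eta>0$ there is $\epsilon>0$ such that $\|(F-G)\star F_Z\|_\infty\le\epsilon$ implies $\|F-G\|_\infty\le\eta$, for all distribution functions $F,G$;
\item there are estimators with $\sup_{F_Y}E\|\hat F_n-F_Y\|_\infty\to0$ whenever the $n$th sample has error distribution $F_{Z,n}$ and $\|F_{Z,n}-F_Z\|_\infty\to0$.
\end{enumerate}
If $F_Z$ has no singular continuous part, they are also equivalent to:
\begin{enumerate}
\item[4.] there are estimators with $\sup_{F_Y}E|\hat F_n(0)-F_Y(0)|\to0$ under the error distribution $F_Z$.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition on $F_Z^d$ holds if the set of atoms is nonempty and bounded on one side, because $\F F_Z^d$ then vanishes on no interval. An atom and a nonvanishing $\Phi_Z$ are not enough. Let $\beta$ be the distribution on $\mathbb Z$, and $\omega$ the signed measure, given by
\begin{equation}\label{eq:beta}
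(\F\beta)(t)=(1-2|t|/\pi)_+\ \text{ for }|t|\le\pi,
\qquad
\omega\{k\}=(-1)^k\beta\{k\}.
\end{equation}
Then $\beta\{0\}=1/4$, $\omega(\R)=0$ and $\omega\star\beta=0$. The error distribution $\frac12\beta+\frac12N(0,1)$ has $\Phi_Z>0$ and satisfies the statements of Theorem \ref{thm:gc}, but not those of Theorem \ref{thm:ugc}.
\end{remark}

\subsection{Estimation of $F_Y$ and $p_x$ under one-sided errors}\label{sec:one}

Theorem \ref{thm:ugc} concerns one error distribution at a time. Lemma \ref{lem:scales} gives a bound that is uniform over classes of errors and allows $\Phi_Z$ to have zeros. Define
\[
\Lambda(u):=u+\langle\chi_{\{|\Phi_Z|\le u\}}\rangle,\qquad u>0 .
\]

\begin{theorem}\label{thm:stab}
Let $F,G,F_Z$ be distribution functions with $\|(F-G)\star F_Z\|_\infty\le\epsilon$, where $\epsilon>0$. Then $\sup_x|F\{x\}-G\{x\}|\le C\Lambda(\epsilon^{1/4})$ and, for every odd $N\ge1$,
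\[
\|F-G\|_\infty\le2^N\epsilon+C\ell_N\Lambda(\epsilon^{1/4})+C\Lambda(N^{-1/10}).
\]
\end{theorem}

Let $\mathcal Z_q$ be the class of all distributions on $[0,\infty)$ with $P(Z=0)\ge q$. It describes data that are never understated and are exact with probability at least $q$, with no restriction on the size of the overstatement. Put
\[
R_n(q):=\sup_{F_Z\in\mathcal Z_q}\inf_{\hat F}\sup_{F_Y}E\|\hat F-F_Y\|_\infty,
\qquad
r_n(q):=\sup_{F_Z\in\mathcal Z_q}\inf_{\hat p}\sup_{F_Y}E\sup_x|\hat p_x-p_x|.
\]
For $q>1/2$ both are of order $n^{-1/2}$, because $|\Phi_Z|\ge2q-1$ and $\delta_0\in\mathcal Z_q$.

\begin{corollary}\label{cor:one}
Let $0<q<1/2$. For all sufficiently large $n$,
\[
\frac1{C_q\log n}\le r_n(q)\le\frac{C_q}{\log n},
\qquad
\frac1{C_q\log n}\le R_n(q)\le\frac{C_q}{\log\log n}.
\]
If a sample of $n$ errors is available, one estimator attains both upper bounds without knowledge of $F_Z$ or $q$.
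\end{corollary}

\section{Conclusion}\label{sec:concl}

Assumption-free deconvolution obeys a dichotomy. If $|\Phi_Z|$ is bounded away from zero, the DKW inequality survives at a cost polynomial in the bound, and the parametric rate survives estimation of the error distribution. Otherwise, an arbitrarily small perturbation of the error destroys identifiability. Theorems \ref{thm:gc} and \ref{thm:ugc} describe the weaker guarantees that may remain in the second case. For errors with a density none of them remains, so restrictions such as the local conditions of Mynbaev et al.\ (2026) cannot be avoided.

Three questions are not settled here. The best exponent of $1/c$ in Theorem \ref{thm:dkw}(a) lies between $2$ and $3$. The exact order of $R_n(q)$ for $q<1/2$ lies between $1/\log n$ and $1/\log\log n$. Finally, we have not characterized statement 4 of Theorem \ref{thm:ugc} for errors with a singular continuous part.

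\appendix
\section{Mathematical proofs}\label{app}

We use two standard results.
\begin{itemize}
\item[(E)] Suppose a pointwise measurable class of functions is bounded by $\kappa$ and can be covered by $(C/\epsilon)^d$ balls of radius $\epsilon\kappa$ in $L^2(H)$, for all $\epsilon\le1$ and all probability measures $H$, where $d\ge1$. Then it is Donsker, and the expected supremum of the difference between sample and population means is at most $C\kappa\sqrt{d/n}$. For unions of $k$ intervals this gives $C\sqrt{k/n}$ (van der Vaart and Wellner, 1996, Theorems 2.5.2, 2.6.4 and 2.14.1).
\item[(L)] Suppose the distributions of one observation under two parameter values have $\chi^2$-divergence at most $1/n$, or differ by at most $1/n$ in $\|\cdot\|_{TV}$. Then every estimator has, at one of the two values, risk at least $C^{-1}$ times the distance between them (Tsybakov, 2009, Theorem 2.2).
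\end{itemize}
The criteria optimized below are jointly Borel in the data and the candidate distribution, so approximate optimizers can be chosen universally measurable.

\subsection{Proofs for Section \ref{sec:motiv}}

\begin{applemma}\label{lem:int}
For each $a\in\R^N$ there is $b\in\mathbb Z^N$ with $\max_j|b_j|\le6^NN!$ and $\sgn(k\cdot b)=\sgn(k\cdot a)$ for all $k\in\{-6,\dots,6\}^N$.
\end{applemma}
\noindent\textit{Proof.}
Consider the polyhedron of all $v$ with $k\cdot v\ge1$ when $k\cdot a>0$, and $k\cdot v=0$ when $k\cdot a=0$. It contains a multiple of $a$. It contains no line, since the signed unit vectors are among the $k$. Hence it has a vertex $v$. This vertex solves a nonsingular $N\times N$ integer system with coefficients bounded by $6$ and right-hand side in $\{0,1\}^N$. Let $b$ be $v$ times the absolute value of the determinant, and apply Cramer's rule. \hfill$\square$

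\pf{Lemma \ref{lem:scales}}
Let $w_j(v):=\frac12\sgn(v)\varphi(2^{-j}|v|)$. For a finitely supported measure $\Pi$,
\begin{equation}\label{eq:dec}
\Pi(x)=\tfrac12\Pi(\R)+\tfrac12\Pi\{x\}+\sum_{j\in\mathbb Z}(w_j\star\Pi)(x).
\end{equation}
For every finite measure $\tau$,
\begin{equation}\label{eq:one}
|\tau(\R)|\le\langle\F\tau\rangle,\qquad|\tau\{x\}|\le\langle\F\tau\rangle,\qquad\|w_j\star\tau\|_\infty\le C\langle\F\tau\rangle .
\end{equation}
The first two bounds follow by averaging $e^{-itx}(\F\tau)(t)$ over $[-T,T]$ and letting $T\to0$ and $T\to\infty$. The third follows from Fourier inversion and $|\F w_j(t)|\le C2^j(1+2^j|t|)^{-2}$.

For a smooth real $g$ and $x<y$,
\[
|g(y)-g(x)|^2\le2\big|g(y)|g(y)|-g(x)|g(x)|\big|\le4\int_x^y|gg'|.
\]
Thus $V_2(g)^2\le C\|g\|_{L^2}\|g'\|_{L^2}$, also for complex $g$. For $g=w_j\star\Pi$, Plancherel's theorem bounds these two norms by $C2^{\pm j/2}\sup|\F\Pi|$. Hence
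\begin{equation}\label{eq:two}
V_2(w_j\star\Pi)\le C\sup|\F\Pi| .
\end{equation}
Take $b$ from Lemma \ref{lem:int} and put $W:=N6^NN!$, so that $\log W\le C\ell_N$.

\textbf{(a)} The points $k\cdot a$ and $k\cdot b$ are ordered in the same way, including ties. Therefore $V_2(\Pi_a)=V_2(\Pi_b)$. Since $\Pi_b$ is carried by the integers in $[-W,W]$, its quadratic variation can be computed at the half-integers $x$ with $|x|\le W+1/2$. At these points $\Pi_b\{x\}=0$, and only indices with $-2\le j\le\log_2(4W+1)$ contribute to \eqref{eq:dec}. Now sum \eqref{eq:two} over these indices.

\textbf{(b)} Let $A:=\{k\cdot a:k\in\{-1,0,1\}^N\}$. Call $j$ \emph{active} if the distance between some two points of $A$ lies in $[2^{j-2},2^{j+2}]$. Suppose there are $J$ active indices. Taking every sixth one gives $s\ge J/6$ distances $k_l\cdot a$, with $k_l\in\{-2,\dots,2\}^N$ and $k_{l+1}\cdot a>2k_l\cdot a>0$. The integers $k_l\cdot b$ satisfy the same inequalities and are at most $2W$. Hence $J\le C\ell_N$.

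Fix $x$. Let $u_0$ be a point of $A$ nearest to $x$ and let $d=|x-u_0|$. If $w_j(x-u)\ne0$ for some $u\in A$, then $2^{j-1}\le|x-u|\le2^{j+1}$, so $d\le2^{j+1}$. If also $d\le2^{j-2}$, then $|u-u_0|\in[2^{j-2},2^{j+2}]$ and $j$ is active. So at most three inactive indices contribute to \eqref{eq:dec} at $x$. By \eqref{eq:one},
\[
\Pi_a(x)=\sum_{j\text{ active}}(w_j\star\Pi_a)(x)+e(x),\qquad\|e\|_\infty\le C\langle\F\Pi_a\rangle .
\]
Convolve with $\mu$, and apply \eqref{eq:one} with $\tau=\Pi_a\star\mu$ to each active term. \hfill$\square$

\medskip
Let $F^-$ be the reflection of $F$ about zero. For $\zeta\in\mathbb C$, define the measures
\[
\tau_\zeta[F]:=\tfrac12(\bar\zeta F+\zeta F^-),\qquad U_\zeta[F]:=\exp(i\tau_\zeta[F]),
\]
where the exponential is the convolution power series. Then $\F U_\zeta[F]=e^{i\re(\bar\zeta\Phi)}$ and $\|U_\zeta[F]\|_{TV}\le e^{|\zeta|}$. The quadratic variation grows only polynomially.

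\begin{applemma}\label{lem:exp}
$V_2(U_\zeta[F])\le C(1+|\zeta|)^2\log(e+|\zeta|)$ for all $F$ and $\zeta$.
\end{applemma}
\noindent\textit{Proof.}
Write $r=|\zeta|$, $\tau=\tau_\zeta[F]$ and $N=\lceil(1+r)^2\rceil$. In \eqref{eq:Pi} take
\[
Q(\theta)=\prod_{j=1}^N\Big(1+\frac iN\re(\bar\zeta e^{i\theta_j})\Big),
\qquad\text{so that}\quad
|Q|\le(1+r^2/N^2)^{N/2}\le e^{1/2}.
\]
Let $\xi$ have independent coordinates with distribution $F$. By independence, $E\Pi_\xi=(\delta_0+i\tau/N)^{\star N}$. Lemma \ref{lem:scales}(a) and Minkowski's inequality give $V_2(E\Pi_\xi)\le C\ell_N$. Since $\|\tau\|_{TV}/N\le1/4$, the power series
\[
\rho:=i\tau-N\log(\delta_0+i\tau/N)
\]
converges, and $\|\rho\|_{TV}\le r^2/N\le1$. Finally $U_\zeta[F]=(E\Pi_\xi)\star\exp(\rho)$, so $V_2(U_\zeta[F])\le Ce\,\ell_N$. \hfill$\square$

\begin{applemma}\label{lem:emp}
Let $0<M\le V$, and let $\mathcal G$ consist of the functions with $V_2(g)\le M$ and total variation at most $V$. Then
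\[
E\sup_{g\in\mathcal G}\Big|\int g\,d(G_m-F)\Big|\le CM\log(eV/M)\,m^{-1/2}.
\]
\end{applemma}
\noindent\textit{Proof.}
We may take $g$ real. Let $v(x)$ be the square of $V_2$ computed on $(-\infty,x]$. Then $v$ is nondecreasing and
\begin{equation}\label{eq:ctrl}
|g(y)-g(x)|^2\le v(y)-v(x),\qquad x<y .
\end{equation}
Cut $\R$ according to the values of $v$, or of the total variation function of $g$. This gives at most $n_l:=1+\min\{4^l,2^lV/M\}$ intervals, on each of which $g$ oscillates by at most $2^{-l}M$. Let $g_l$ be constant on these intervals with $\|g-g_l\|_\infty\le2^{-l}M$, and take $g_0$ constant.

The function $g_l-g_{l-1}$ is bounded by $3M2^{-l}$ and is constant on each of at most $2n_l$ intervals. Its integral against $G_m-F$ is therefore at most $6M2^{-l}\sup_B|(G_m-F)(B)|$ in absolute value, where $B$ runs over unions of $2n_l$ intervals. By (E), the required expectation is at most $CMm^{-1/2}\sum_{l\ge1}2^{-l}\sqrt{n_l}$. The sum is at most $C\log(eV/M)$. \hfill$\square$

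\pf{Theorem \ref{thm:wiener}}
Define
\[
\Psi[F](x):=\int_{\mathbb C}\psi(\zeta)\,U_\zeta[F](x)\,d\zeta .
\]
By Lemma \ref{lem:exp} the integral converges absolutely and uniformly in $x$, and (a) holds. By dominated convergence, $\Psi[F]$ is right-continuous and vanishes at $-\infty$. Testing against Schwartz functions and applying Fubini's theorem gives the stated transforms. Uniqueness holds because a right-continuous function is determined by its distributional derivative and its limit at $-\infty$.

For (b), let $F^{(s)}=(1-s)F+sG_m$, which is a distribution function for $0\le s\le1$. Differentiating in $s$,
\[
U_\zeta[G_m](x)-U_\zeta[F](x)
=\frac i2\int_0^1\!\!\int\Big(\bar\zeta\,U_\zeta[F^{(s)}](x-u)+\zeta\,U_\zeta[F^{(s)}](x+u)\Big)\,d(G_m-F)(u)\,ds .
\]
Let $r=|\zeta|$. Whatever the sample, the integrand, as a function of $u$, belongs to the class of Lemma \ref{lem:emp} with $M=C(1+r)^3\log(e+r)$ and $V=Me^r$. Hence
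\[
E\|U_\zeta[G_m]-U_\zeta[F]\|_\infty\le C(1+r)^4\log(e+r)\,m^{-1/2}.
\]
Integrating against $|\psi|$ completes the proof. \hfill$\square$

\subsection{Proofs for Section \ref{sec:root}}

\pf{Theorem \ref{thm:dkw}}
The function $K\star F_Z$ is right-continuous and vanishes at $-\infty$. Its derivative has transform $\Psi_c(\Phi_Z)\Phi_Z=1$. This proves \eqref{eq:fund} at every point, and hence unbiasedness. The bound on $\kappa$ follows from Theorem \ref{thm:wiener}(a) and \eqref{eq:Ak}.

\textbf{(a)} Apply \eqref{eq:ctrl} to $K$. For a probability measure $H$ and $x<y$,
\[
\|K(y-\cdot)-K(x-\cdot)\|_{L^2(H)}^2\le(v\star H)(y)-(v\star H)(x),
\]
and $v\star H$ is monotone with values in $[0,\kappa^2]$. So $1+\epsilon^{-2}$ balls of radius $\epsilon\kappa$ cover the functions $K(x-\cdot)$. This class is pointwise measurable by right-continuity. By (E), weak convergence holds and $E\|\FYhat-F_Y\|_\infty\le C_0\kappa/\sqrt n$. Changing one observation changes $\|\FYhat-F_Y\|_\infty$ by at most $\kappa/n$. The bounded differences inequality gives the tail bound.

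\textbf{(b)} For a finitely supported $\lambda$, Wiener's formula for the sum of squared jumps gives
\[
\sum_x|(\lambda\star F_Z^d)\{x\}|^2=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T|\F\lambda|^2|\Phi_Z|^2\ge c^2\sum_x|\lambda\{x\}|^2 .
\]
By density, convolution with $F_Z^d$ is bounded below by $c$ on $\ell^2(\R)$. The function $D(x)=\hat p_x-p_x$ lies in $\ell^2(\R)$ because $V_2(\FYhat-F_Y)<\infty$. Taking jumps in $(\FYhat-F_Y)\star F_Z=F_n-F_X$ gives $(D\star F_Z^d)(x)=F_n\{x\}-F_X\{x\}$. Finally,
\[
E\sum_x(F_n\{x\}-F_X\{x\})^2=\frac1n\Big(1-\sum_xF_X\{x\}^2\Big)\le\frac1n .
\]

\textbf{(c)} We have $\|\widetilde F_Y-\FYhat\|_\infty\le\|\Psi_c[G_m]-K\|_\infty$. Apply Theorem \ref{thm:wiener}(b), \eqref{eq:Ak} and part (a). \hfill$\square$

\pf{Theorem \ref{thm:nec}}
Statement 1 implies 2 by Theorem \ref{thm:dkw}, because a perturbation of total variation $c/2$ leaves $|\Phi_Z|\ge c/2$. Clearly 2 implies 3.

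Before proving that 3 implies 1, recall why Assumption \ref{A2} is necessary for identifiability. If $\Phi_Z=0$ on an interval $I$, take a nonzero real integrable $f$ with $\F f$ supported in $I\cup(-I)$. Its positive and negative parts have equal mass and equal convolutions with $F_Z$.

Now suppose $\inf|\Phi_Z|=0$. It suffices to approximate $F_Z$ by distributions that violate Assumption \ref{A2}. Choose $t_0>0$ with $\epsilon:=|\Phi_Z(t_0)|$ small, and choose $a$ with $\Phi_Z(t_0)+\epsilon e^{it_0a}=0$. Then $H=(F_Z+\epsilon\delta_a)/(1+\epsilon)$ is within $2\epsilon$ of $F_Z$, and $\F H(t_0)=0$.

If $f$ is integrable and $\F f(t_0)=0$, there are functions $f_1$ of arbitrarily small $L^1$ norm with $\F f_1=\F f$ near $t_0$ (Rudin, 1991, Lemma 9.2). Apply this to $f=v_0\star H$, where $\F v_0$ is smooth, equals one near $t_0$ and is supported in $(t_0/2,2t_0)$. Then $g:=2\re(f_1\star v_0)$ has arbitrarily small $L^1$ norm. Its transform equals $\F H$ near $t_0$ and vanishes outside $[-2t_0,2t_0]$.

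Fix a Schwartz function $v$ with $\F v=1$ on $[-2t_0,2t_0]$. Fix an integrable $w\ge|v|$ with $\F w$ supported in $[-t_0/2,t_0/2]$; a multiple of a Fej\'er kernel convolved with a Cauchy density will do. Then $|g|=|g\star v|\le|g|\star w$. The measure $H+(|g|\star w-g)\,dx$ is therefore positive, is arbitrarily close to $H$, and has a transform that vanishes near $t_0$. Normalizing it completes the proof. \hfill$\square$

\pf{Theorem \ref{thm:lower}}
Let $\beta$ and $\omega$ be as in \eqref{eq:beta}. For the jump, take $F_Z=c\delta_0+(1-c)\beta$ and compare the latent distributions $\beta$ and $\beta+t\omega$, where $0<t\le1$. Their jumps at zero differ by $t/4$. Since $\omega\star F_Z=c\omega$ and $\beta\star F_Z\ge\beta/8$ as measures, the $\chi^2$-divergence is at most $8t^2c^2$. Apply (L) with $t=\frac13\min\{1,c^{-1}n^{-1/2}\}$.

For the distribution function, let $\lambda$ be the distribution of $e^{-RU}S$, where $S$ is standard Laplace and $U$ is uniform on $[0,1]$ and independent of $S$. Let $d\lambda^o(x)=\sgn(x)\,d\lambda(x)$. Then $\F\lambda\ge0$ and $\F\lambda^o$ is purely imaginary. The measure $\lambda^o$ is a mixture of dilates of one integrable function with integral zero. The convolution of two such dilates tends to zero in $L^1$ as the ratio of their scales tends to $0$ or $\infty$. Hence $\|\lambda^o\star\lambda^o\|_{TV}\to0$ as $R\to\infty$.

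With $b=(1-c)/16$, define
\[
F_Z=c\delta_0+\frac{1-c}2\,\beta\star(\delta_0+\lambda)+b\lambda^o,\qquad
F_0=\frac12\,\beta\star(\delta_0+\lambda),\qquad
\mu=\omega\star(c\delta_0-b\lambda^o).
\]
As measures, $F_Z\ge(\delta_0+\lambda)/32$ and $|\mu|\le F_0$. Also $\mu(\R)=0$. So $F_Z$ and $F_0+t\mu$, $0\le t\le1$, are probability measures, and $\re\Phi_Z\ge c$. Since $\omega\star\beta=0$,
\[
\mu\star F_Z=c^2\omega-b^2\,\omega\star\lambda^o\star\lambda^o,
\qquad
F_0\star F_Z\ge\tfrac1{64}\,\beta\star(\delta_0+\lambda\star\lambda).
\]
Both $\omega$ and $\omega\star\lambda^o\star\lambda^o$ thus have densities bounded by $64$ with respect to $F_0\star F_Z$. Consequently
\[
\chi^2\big((F_0+t\mu)\star F_Z,\ F_0\star F_Z\big)\le128\,t^2\big(c^4+\|\lambda^o\star\lambda^o\|_{TV}\big).
\]
On the other hand, $\mu((0,1/2])\to-b/8$ as $R\to\infty$. Fix $R$ so large that $\|\lambda^o\star\lambda^o\|_{TV}\le c^4$ and $\|\mu\|_\infty\ge b/32$. Apply (L) with $t=\frac1{16}\min\{1,c^{-2}n^{-1/2}\}$. \hfill$\square$

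\subsection{Proofs for Section \ref{sec:gc}}

\pf{Theorem \ref{thm:gc}}
Clearly 1 implies 2.

$(2\Rightarrow3)$. Assumption \ref{A2} is necessary for identifiability. Let $\hat\theta_n$ be the infimum of the rationals $x$ with $\hat F_n(x)\ge1/2$, set to zero if it is infinite. If $F_Y=\delta_\theta$ and $\|\hat F_n-F_Y\|_\infty<1/2$, then $\hat\theta_n=\theta$. Hence, for some $n=k+1\ge2$,
\[
\int_\R P\big(\hat\theta_n(\theta+Z_0,\dots,\theta+Z_k)=\theta\big)\,d\theta>0 .
\]
Substitute $x=\theta+Z_0$ and use Fubini's theorem. For some $x$, condition \eqref{eq:rec} holds with $g(d_1,\dots,d_k)=x-\hat\theta_n(x,x+d_1,\dots,x+d_k)$.

$(3\Rightarrow1)$. Split the observations into consecutive blocks $(X_{b,0},\dots,X_{b,k})$, $b\ge1$, and put
\[
\theta_b:=X_{b,0}-g(X_{b,1}-X_{b,0},\dots,X_{b,k}-X_{b,0}).
\]
If $x$ is an atom of $F_Y$, all latent values in a block equal $x$ with positive probability. So $P(\theta_b=x)>0$, and almost surely every atom of $F_Y$ occurs among the $\theta_b$.

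Let $\hat F_n$ maximize, to within $1/n$, the sum $\sum_{b\le n/(k+1)}2^{-b}F\{\theta_b\}$ over distribution functions $F$ with $\|F\star F_Z-F_n\|_\infty\le n^{-1/3}$. If there is no such $F$, put $\hat F_n=F_n$. By the DKW inequality and the Borel--Cantelli lemma, $F_Y$ is almost surely feasible for all large $n$. Then $\hat F_n\star F_Z\to F_X$ uniformly, so $(\hat F_n)$ is tight. By Assumption \ref{A2}, it converges weakly to $F_Y$.

Weak convergence gives $\limsup_n\hat F_n\{\theta_b\}\le F_Y\{\theta_b\}$ for each $b$. Feasibility of $F_Y$ gives
\[
\liminf_n\sum_b2^{-b}\hat F_n\{\theta_b\}\ge\sum_b2^{-b}F_Y\{\theta_b\}.
\]
Together these imply $\hat F_n\{x\}\to p_x$ at every atom $x$. Weak convergence also gives $\limsup\hat F_n(x)\le F_Y(x)$ and $\liminf\hat F_n(x-)\ge F_Y(x-)$. Hence $\hat F_n(x)\to F_Y(x)$ and $\hat F_n(x-)\to F_Y(x-)$ for every $x$. For distribution functions this implies uniform convergence. \hfill$\square$

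\medskip
Given a proxy $H$ for $F_Z$, let $\check F$ minimize $\|F\star H-F_n\|_\infty$ over all distribution functions $F$, to within $1/n$. This is the minimum distance method of Deely and Kruse (1968). By the triangle inequality,
\begin{equation}\label{eq:md}
\|(\check F-F_Y)\star F_Z\|_\infty\le2\|F_n-F_Y\star F_Z\|_\infty+2\|H-F_Z\|_\infty+1/n .
\end{equation}

\pf{Theorem \ref{thm:ugc}}
$(1\Rightarrow2)$. Suppose statement 2 fails. After translation, there are differences $M_k$ of distribution functions with $|M_k(0)|>\eta$ and $\|M_k\star F_Z\|_\infty\to0$. By Helly's theorem, a subsequence converges at every point to a function $M$ of bounded variation. Then $M(0)\ne0$ and
\begin{equation}\label{eq:ann}
\int M(x-z)\,dF_Z(z)=0\qquad\text{for all }x .
\end{equation}
The right-continuous version $M(\cdot+)$ satisfies the same equation, so it is zero by Assumption \ref{A2}. Thus $M$ vanishes off a countable set, and $\lambda:=\sum_xM(x)\delta_x$ is a nonzero finite measure. Equation \eqref{eq:ann} now says that $\lambda\star F_Z^d=0$, a contradiction.

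$(2\Rightarrow3)$. Use $\check F$ with $H=F_Z$. By the DKW inequality, the expectation of \eqref{eq:md} is at most $Cn^{-1/2}+2\|F_{Z,n}-F_Z\|_\infty$ for all $F_Y$. Statement 2 then gives statement 3, which in turn implies statement 4.

$(3\Rightarrow1$ and $4\Rightarrow1)$. Assumption \ref{A2} is necessary in both cases, since two latent distributions with the same $F_X$ can be translated so that they differ at zero. Suppose $\lambda\star F_Z^d=0$ with $\lambda\neq0$. We may assume that $\|\lambda\|_{TV}=1$ and $\lambda\{0\}\ne0$. Let $\lambda_\pm$ be the positive and negative parts of $\lambda$. The probability measures $\lambda_++\lambda_-\star\delta_h$ and $\lambda_-+\lambda_+\star\delta_h$ differ by $\mu_h=\lambda\star(\delta_0-\delta_h)$, and $\mu_h(0)=\lambda((-h,0])\to\lambda\{0\}$ as $h\downarrow0$.

If the error distribution is $H=F_Z^d+f\,dx$, then $\|\mu_h\star H\|_{TV}\le\|f-f(\cdot-h)\|_{L^1}\to0$. By (L), the minimax risk for $F_Y(0)$ under $H$ is at least $|\lambda\{0\}|/C$ for every $n$. This contradicts statement 4 when $F_Z$ has no singular continuous part. For any $F_Z$, it contradicts statement 3 with $F_{Z,n}=F_Z^d+(F_Z-F_Z^d)\star N(0,1/n)$. \hfill$\square$

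\subsection{Proofs for Section \ref{sec:one}}

\pf{Theorem \ref{thm:stab}}
For a finite measure $\tau$ and $h>0$, we have $\int|\tau((x,x+h])|^2dx\le2h\|\tau\|_\infty\|\tau\|_{TV}$. By Plancherel's theorem, the left side is at least $C^{-1}h^2\int_{-1/h}^{1/h}|\F\tau|^2$. Hence
\begin{equation}\label{eq:pl}
\langle\F\tau\rangle^2\le\langle|\F\tau|^2\rangle\le C\|\tau\|_\infty\|\tau\|_{TV}.
\end{equation}
Let $\mu=F-G$. For $u>0$, we have $|\F\mu|\le2\chi_{\{|\Phi_Z|\le u\}}+|\F(\mu\star F_Z)|/u$. Taking $u=\epsilon^{1/4}$ and using \eqref{eq:pl} gives
\begin{equation}\label{eq:mu}
\langle\F\mu\rangle\le C\Lambda(\epsilon^{1/4}).
\end{equation}
The bound on the jumps follows from \eqref{eq:one}.

For $\theta\in\R^N$, let $s_1,\dots,s_N$ be independent signs with means $\cos\theta_j$, and put $Q(\theta):=2P(\sum_js_j<0)$. This function is affine in each $\cos\theta_j$, so it has the form \eqref{eq:Pi}, and $0\le Q\le2$. Let $\xi$ have independent coordinates with distribution $S:=F_Z\star F_Z^-$. Then $E\Pi_\xi$ is the convolution polynomial $\pi(S)$, where
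\[
\pi(z)=2\sum_{k<N/2}\binom Nk\Big(\frac{1+z}2\Big)^k\Big(\frac{1-z}2\Big)^{N-k}.
\]
Since $N$ is odd, $\pi(0)=1$. The absolute values of the coefficients of $\pi$ sum to at most $2^N$, and $\|\mu\star S^{\star k}\|_\infty\le\epsilon$ for $k\ge1$. By Lemma \ref{lem:scales}(b) and \eqref{eq:mu},
\[
\|\mu\|_\infty\le2^N\epsilon+E\|\Pi_\xi\star\mu\|_\infty\le2^N\epsilon+C\ell_N\Lambda(\epsilon^{1/4})+CE\langle\F\Pi_\xi\rangle .
\]

It remains to bound the last term. Let $\Delta$ be the empirical distribution of $\xi_1,\dots,\xi_N$ minus $S$. If $|\Phi_Z(t)|>u$ and $|\F\Delta(t)|\le u^2/2$, then $N^{-1}\sum_j\cos(t\xi_j)\ge u^2/2$. In that case Hoeffding's inequality gives $Q(t\xi)\le2e^{-Nu^4/8}$. Therefore, for all $t$,
\[
Q(t\xi)\le2\chi_{\{|\Phi_Z(t)|\le u\}}+8u^{-4}|\F\Delta(t)|^2+2e^{-Nu^4/8}.
\]
By \eqref{eq:pl} and the DKW inequality, $E\langle|\F\Delta|^2\rangle\le CN^{-1/2}$. With $u=N^{-1/10}$ we obtain $E\langle\F\Pi_\xi\rangle\le C\Lambda(N^{-1/10})$. \hfill$\square$

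\pf{Corollary \ref{cor:one}}
\emph{Upper bounds.} For $F_Z\in\mathcal Z_q$, the function $\Phi_Z$ is analytic and bounded by one in the upper half-plane, and $\Phi_Z(iT)\ge q$ for $T>0$. The Poisson--Jensen inequality gives
\[
\log q\le\int\log|\Phi_Z(t)|\,\frac{T\,dt}{\pi(T^2+t^2)} .
\]
The weight is at least $1/(2\pi T)$ on $[-T,T]$. Hence, for $0<u<1$,
\[
\Lambda(u)\le u+\frac{\pi\log(1/q)}{\log(1/u)} .
\]
Use $\check F$ and its jumps, with $H=F_Z$ or $H=G_n$. By \eqref{eq:md} and the DKW inequality, $\|(\check F-F_Y)\star F_Z\|_\infty\le n^{-1/3}$ with probability at least $1-C/n$. Apply Theorem \ref{thm:stab} with $\epsilon=n^{-1/3}$ and an odd $N\asymp\sqrt{\log n}$.

\emph{Lower bounds.} Put $\eta=1-2q$, $L=\lceil2\log n\rceil$ and $M=\lceil4L^2/\eta\rceil$. Let $f$ be a real polynomial of degree less than $L$, and let $\|\cdot\|$ be the supremum norm on $[0,M]$. Markov's inequality for polynomials gives $\|f'\|\le(2L^2/M)\|f\|\le\eta\|f\|/2$. Also $\|f\|\le\max_{1\le k\le M}|f(k)|+\|f'\|$. Hence
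\[
|f(1)-f(0)|\le\eta\max_{1\le k\le M}|f(k)| .
\]
By the Hahn--Banach theorem, there is a signed measure $\sigma$ on $\{1,\dots,M\}$ with $\|\sigma\|_{TV}\le\eta$ such that $\gamma:=\delta_0-\delta_1+\sigma$ annihilates all polynomials of degree less than $L$.

For a measure $\tau$ on $\mathbb Z$, write $\tilde\tau\{k\}=(-1)^k\tau\{k\}$. This map preserves convolution and total variation. Let $\sigma_\pm$ be the positive and negative parts of $\tilde\sigma$, and let $\rho=\sum_{k\ge0}\sigma_-^{\star k}$, so that $\|\rho\|_{TV}\le1/(2q)$. Then
\[
\tilde\gamma\star\rho=\delta_0+(\delta_1+\sigma_+)\star\rho
\]
is a positive measure with mass between $1$ and $1+(1+\eta)/(1-\eta)=1/q$. Its normalization $F_Z$ belongs to $\mathcal Z_q$.

Let $h=L/(e^2M)\le1$, and let $w$ be the Fej\'er density with $\F w(t)=(1-|t|/h)_+$. By Poisson summation, the weights $2w(k)$ define a distribution $F^{\rm e}$ on the even integers and a distribution $F^{\rm o}$ on the odd integers. Their jumps at zero differ by $h/\pi\ge1/(C_q\log n)$, and their distance in supremum norm is at least half of this.

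Bernstein's inequality for band-limited functions gives, for every $v$,
\[
\sum_k|w^{(L)}(k-v)|\le\|w^{(L)}\|_{L^1}+\|w^{(L+1)}\|_{L^1}\le2h^L .
\]
Expand $w(k-u)$ in $u$ by Taylor's formula with integral remainder. The polynomial part is annihilated by $\gamma$, so
\[
\sum_k\Big|\int w(k-u)\,d\gamma(u)\Big|\le\|\gamma\|_{TV}\,\frac{2(hM)^L}{L!}\le6e^{-L}.
\]
Therefore $\|(F^{\rm e}-F^{\rm o})\star F_Z\|_{TV}\le6e^{-L}/q\le1/n$ for large $n$. Both lower bounds follow from (L). \hfill$\square$

\section*{References}
\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arak, T.V., Zaitsev, A.Yu., 1988. Uniform limit theorems for sums of independent random variables. Proc.\ Steklov Inst.\ Math.\ 174.

Borwein, P., Erd\'elyi, T., K\'os, G., 1999. Littlewood-type problems on $[0,1]$. Proc.\ London Math.\ Soc.\ 79, 22--46.

Campbell, E., 2019. Random compiler for fast Hamiltonian simulation. Phys.\ Rev.\ Lett.\ 123, 070503.

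Dattner, I., Goldenshluger, A., Juditsky, A., 2011. On deconvolution of distribution functions. Ann.\ Statist.\ 39, 2477--2501.

Deely, J.J., Kruse, R.L., 1968. Construction of sequences estimating the mixing distribution. Ann.\ Math.\ Statist.\ 39, 286--288.

Dudley, R.M., 1992. Fr\'echet differentiability, $p$-variation and uniform Donsker classes. Ann.\ Probab.\ 20, 1968--1982.

Frank, A., Tardos, \'E., 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7, 49--65.

Gin\'e, E., Nickl, R., 2009. Uniform limit theorems for wavelet density estimators. Ann.\ Probab.\ 37, 1605--1646.

Gugushvili, S., van Es, B., Spreij, P., 2011. Deconvolution for an atomic distribution: rates of convergence. J.\ Nonparametr.\ Stat.\ 23, 1003--1029.

Hall, P., Lahiri, S.N., 2008. Estimation of distributions, moments and quantiles in deconvolution problems. Ann.\ Statist.\ 36, 2110--2134.

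Hesse, C.H., 1995. Deconvolving a density from partially contaminated observations. J.\ Multivariate Anal.\ 55, 246--260.

Kaiser, H., 2025. Deconvolution of distribution functions without integral transforms. arXiv:2510.25916.

Lepski, O.V., Willer, T., 2019. Oracle inequalities and adaptive estimation in the convolution structure density model. Ann.\ Statist.\ 47, 233--287.

Muroga, S., Toda, I., Takasu, S., 1961. Theory of majority decision elements. J.\ Franklin Inst.\ 271, 376--418.

Mynbaev, K., Martins-Filho, C., Brown, C., 2026. Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152.

Neumann, M.H., 1997. On the effect of estimating the error density in nonparametric deconvolution. J.\ Nonparametr.\ Stat.\ 7, 307--330.

Nikolski, N., 1999. In search of the invisible spectrum. Ann.\ Inst.\ Fourier 49, 1925--1998.

Rudin, W., 1991. Functional Analysis, 2nd ed. McGraw-Hill.

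Scricciolo, C., 2026. Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760.

S\"ohl, J., Trabs, M., 2012. A uniform central limit theorem and efficiency for deconvolution estimators. Electron.\ J.\ Stat.\ 6, 2486--2518.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

Wiener, N., Pitt, H.R., 1938. On absolutely convergent Fourier--Stieltjes transforms. Duke Math.\ J.\ 4, 420--436.

\end{document}
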